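# Same Neuron, Different Domain: A Sharp Threshold for Out-of-Distribution Transfer in Minimum-Norm Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose labels exist in one domain, while cheap auxiliary outputs are also available in domains that share no input direction with it. A wide network can fit the auxiliary task with separate neurons for each domain, and then nothing transfers. When does pre-training put the same feature on the same neuron?

We answer this for minimum-norm, bias-free, two-layer ReLU networks. The domains are orthogonal subspaces. The target and the $T$ auxiliary outputs are linear in $k$ ReLU features whose directions are linearly independent in each domain. Let $\kappa$ measure how unevenly the shift rescales the features. With unlimited unlabeled data, we show that (i) $O(\kappa^2\log k)$ random auxiliary outputs make every minimizer recover all features exactly, so a linear probe matches an oracle under every test distribution; and (ii) for two domains, equally weighted features, i.i.d. rescalings and random outputs, transfer has a sharp threshold at
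$$T=\frac{2\log k}{\log\big(\kappa^2/(\kappa^2-1)\big)}.$$
With more outputs, the probe's normalized worst-case out-of-distribution error tends to zero. With fewer, it stays bounded away from zero for every minimizer.

We also prove a polynomial-sample version of (i) for Gaussian inputs and orthonormal features. Finally, for domains that are rescaled isometric copies, we prove alignment in networks of any depth that have a linear embedding, provided the auxiliary task has no orthogonal symmetry.

## 1 Introduction

Pre-training on unlabeled data from a new domain often improves accuracy there, even when all labels come from somewhere else. Xie et al. (2021) saw this in remote sensing. They pre-trained a network to predict six climate variables and then trained it to classify land cover outside Africa. Accuracy in Africa improved, and their ablation traced the gain to the out-of-distribution (OOD) unlabeled examples. Multilingual models give a more extreme case, since they can transfer between languages with no common vocabulary (Conneau et al., 2020).

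The theory of Xie et al. shows that pre-training helps under arbitrary covariate shift. It uses a linear representation, a bottleneck of exactly the right dimension $k$, and at least $k$ auxiliary outputs. It also assumes that in-distribution (ID) inputs span the whole space, so OOD unlabeled data is not needed. Their experiments instead use nonlinear networks with no such bottleneck.

Without these assumptions, a new difficulty appears. The network must do more than learn good features in each domain. It must *align* them, so that a neuron has the same meaning OOD as it has on the labeled data. The pre-training loss does not ask for this, and there are no paired examples to supervise it.

We show that weight decay can supply the alignment, and we determine when it does in a two-layer model. One neuron serving two domains is cheaper than two separate neurons, so weight decay merges neurons across domains. However, it can also profit from merging the wrong ones. The auxiliary outputs prevent this by acting as a code. Each feature has a codeword in $\mathbb R^T$, namely the direction in which it moves the auxiliary outputs.

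Our first result is that every minimum-norm network is exactly aligned if distinct codewords have cosine below $1/\kappa$ (Theorem 1). This holds for any number of orthogonal domains and needs only logarithmically many outputs.

Is this the true limit? Our main result answers this for two domains and random codewords (Theorem 2). Transfer succeeds when the rate $(\log k)/T$ is below
$$\mathsf C(\kappa)=\tfrac12\log\Big(1+\frac1{\kappa^2-1}\Big),$$
and fails when the rate is above it. The failure is invisible in the training losses: the network fits the auxiliary task perfectly in both domains, and the probe is perfect in-distribution.

We then treat finite noisy samples and approximate minimizers (Theorem 3), and deep architectures on isometric domains (Theorem 4). All results concern exact or approximate global minimizers. We do not analyze training dynamics.

## 2 Setup

Let $\sigma(t)=\max(t,0)$. An input $x\in\mathbb R^d$ has features $w(x)=\sigma(Bx)\in\mathbb R^k$. The target $y\in\mathbb R$ and the auxiliary information $z\in\mathbb R^T$ are
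$$y=\theta^\top w(x)+\zeta,\qquad z=Aw(x)+\xi .$$
The noises have conditional mean zero given $x$. They may be correlated, and their law may change between domains. All variables have finite second moments. Without $\sigma$, these equations include those of Xie et al.

**Training data.** We have an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_q$, with projections $P_e$. Inputs in domain $e$ follow any distribution with support $V_e$. Domain 1 is ID and is the only one with labels. Unlabeled pairs $(x,z)$ are available in every domain, in unlimited number except in Section 5.1.

**Features and codewords.** Scale the rows $b_j$ of $B$ to unit norm, and write
$$b_j=\sum_{e=1}^q p_{je}u_{je},\qquad p_{je}>0,\quad u_{je}\in V_e,\quad\|u_{je}\|=1 .$$
We assume that $u_{1e},\dots,u_{ke}$ are linearly independent for each $e$. Write column $j$ of $A$ as $m_jc_j$, with $m_j>0$ and $\|c_j\|=1$. We call $c_j$ the *codeword* of feature $j$.

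**Size of the shift.** The *distortion* is
$$\kappa=\max_{j,l,e,e'}\frac{p_{je}\,p_{le'}}{p_{je'}\,p_{le}}\ \ge 1 .$$
For two domains, put $\rho_j=p_{j2}/p_{j1}$. Then $\kappa=\max_j\rho_j/\min_j\rho_j$. Rotating a domain or rescaling it uniformly leaves $\kappa$ unchanged. The directions $u_{je}$ in different domains can be unrelated.

### 2.1 Models

**Pre-training.** A network with neurons $(a_i,o_i)\in\mathbb R^d\times\mathbb R^T$ computes
$$f(x)=\sum_{i=1}^N o_i\,\sigma(a_i^\top x),\qquad \mathrm{Cost}=\tfrac12\sum_{i=1}^N\big(\|a_i\|^2+\|o_i\|^2\big).$$
It *fits* if it minimizes the population squared loss on $z$, that is, if $f=Aw$ on every $V_e$. A *minimum-norm network* has the least cost among fitting networks of all finite widths. This is the usual idealization of vanishing weight decay. The minimum is attained at width at most $qkT+1$ (Lemma 1). The learner is told neither $k$ nor the domain of an example.

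**Transfer.** The representation is $h(x)=(\sigma(a_i^\top x))_{i\le N}$. The *probe* is the minimum-norm least-squares regression of $y$ on $h(x)$, using the ID labels.

## 3 Theoretical Analysis of Minimum-Norm Pre-Training

### 3.1 Fitting the auxiliary task does not imply transfer

OOD unlabeled data is necessary in this setting, because ID data does not depend on the directions $u_{je}$ with $e\ge2$. Fitting that data is still not enough.

**Example 1.** The network with neurons $(P_eb_j,\,m_jc_j)$, one for each $j$ and $e$, fits. Its probe predicts zero on every OOD domain.

With $T=1$ and $k\ge3$, no method can pair the features in general. Two features $j,l$ then have the same codeword in $\{\pm1\}$. Exchanging the vectors $m_jP_2b_j$ and $m_lP_2b_l$ changes the OOD features and leaves the law of the training data unchanged.

### 3.2 Logarithmically many outputs align every feature

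**Intuition.** Take two domains and $m_j=1$. Representing feature $j$ by two neurons costs $p_{j1}+p_{j2}$, while one shared neuron costs $(p_{j1}^2+p_{j2}^2)^{1/2}$. The saving is greatest when the two parts have similar sizes. If $j$ has a large ID part and $l$ has a large OOD part, weight decay is therefore tempted to join those two parts. A neuron has only one output vector, so this helps only when $c_j$ and $c_l$ are close.

**Theorem 1.** *Suppose $\langle c_j,c_l\rangle<1/\kappa$ for all $j\ne l$. Then in every minimum-norm network, each $a_i$ is a nonnegative multiple of some $b_j$. Moreover,*
$$h(x)=Jw(x)\quad\text{for all }x\in\mathbb R^d,$$
*for a matrix $J$ with $J^\top J=\operatorname{diag}(m_1,\dots,m_k)$. If the feature vectors of the labeled examples span $\mathbb R^k$, the probe agrees at every $x\in\mathbb R^d$ with least squares on the true features.*

The conclusion covers every test distribution, including inputs that mix several domains. Independent uniform codewords satisfy $\Pr(\langle c_j,c_l\rangle\ge1/\kappa)\le e^{-T/(2\kappa^2)}$. The hypothesis therefore holds with probability at least $1-\delta$ once
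$$T\ge2\kappa^2\log(k^2/\delta).$$
If $\kappa=1$, the codewords need only be distinct, and two outputs suffice for every $k$.

When $\kappa>1$, no choice of codewords avoids the logarithm.

**Proposition 1.** *For each $\kappa>1$ there is $K_\kappa<\infty$ with the following property. If $k>K_\kappa^T$ and all $m_j=1$, then for any codewords there is a two-domain shift of distortion $\kappa$ under which no minimum-norm network satisfies the conclusion of Theorem 1.*

All proofs are in Appendix A.

## 4 The Capacity of Auxiliary Outputs

Theorem 1 requires every pair of codewords to be separated. A few close pairs should damage only a few features, which suggests that fewer outputs may be enough. We now find the exact threshold.

**Theoretical setup.** Take two domains and $m_j=1$. Draw $\rho_1,\dots,\rho_k$ independently from a fixed law $\nu$ with compact support in $(0,\infty)$. Here $\kappa>1$ denotes the ratio of the largest to the smallest point of that support. Draw the codewords independently and uniformly from the unit sphere, independently of the $\rho_j$. The feature directions are arbitrary, subject to linear independence.

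Let $\hat y_\theta$ be the probe trained with unlimited ID labels. It equals $\theta^\top w$ on $V_1$. Its normalized worst-case OOD error is
$$\mathrm{Err}=\frac1k\ \sup_{\theta\in[0,1]^k}\ \ \sup_{x\in V_2:\ w(x)\in[0,1]^k}\big|\hat y_\theta(x)-\theta^\top w(x)\big| .$$
The targets here range over $[0,k]$, and Example 1 has $\mathrm{Err}=1$.

### 4.1 Transfer succeeds below capacity and fails above it

A spherical cap of cosine $1/\kappa$ has measure $e^{-T(\mathsf C(\kappa)+o(1))}$. Below capacity, almost no codeword has a neighbor in its cap. A quantitative form of the proof of Theorem 1 then aligns almost all features.

Above capacity, a typical codeword has exponentially many such neighbors. A single wrong merge may still be unprofitable, because its output vector points in a slightly wrong direction that must be corrected. The key step is to spread the merge over all the neighbors. The errors in direction then cancel, while the savings add up to a constant fraction of the total cost. Finally, we show that a minimizer can achieve such a saving only by making the probe confuse features.

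**Theorem 2.** *In the setup above, let $T\to\infty$ with $(\log k)/T\to R\in(0,\infty)$.*

*(a) If $R<\mathsf C(\kappa)$, the supremum of $\mathrm{Err}$ over all minimum-norm networks tends to zero in probability.*

*(b) If $R>\mathsf C(\kappa)$, there is $\delta=\delta(\nu,R)>0$ such that, with probability tending to one, every minimum-norm network has $\mathrm{Err}\ge\delta$.*

The threshold depends on $\nu$ only through $\kappa$. It does not depend on the input distributions or on the feature directions.

**Remark 1.** The failure need not involve unusual test inputs. Part (b) gives a $\theta$ whose OOD coefficient error has $\ell_1$ norm at least $\delta k$, and hence squared $\ell_2$ norm at least $\delta^2k$. Suppose the OOD directions are orthonormal and the OOD inputs are standard Gaussian. Then the features are independent, so the OOD excess risk is $\Omega(k)$, while $\operatorname{Var}(\theta^\top w)\le k$.

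## 5 Extensions

### 5.1 Polynomially many unlabeled examples suffice

Now draw $M$ independent unlabeled examples from each domain, and use positive weight decay $\eta$:
$$\sum_{e=1}^q\widehat{\mathbb E}_e\|f(x)-z\|^2+\eta\,\mathrm{Cost}. \tag{1}$$

**Theorem 3.** *Suppose that in each domain the inputs are standard Gaussian on $V_e$ and the directions $u_{je}$ are orthonormal. Suppose also that $m_j=1$, $p_{je}\ge p_0$, $\mathbb E[\|\xi\|^2\mid x]\le\tau^2$, and $\langle c_j,c_l\rangle\le(1-\gamma)/\kappa$ for $j\ne l$, where $\gamma\in(0,1]$.*

*For each $\delta\in(0,1)$ there are $\eta$ and $M_0$, with $1/\eta$ and $M_0$ polynomial in $(d,T,\tau,1/\gamma,1/p_0,1/\delta)$, such that for $M\ge M_0$ the following holds with probability at least $1-\delta$. At every width $N\ge k$, every network within $\eta^2$ of the minimum of (1) admits a matrix $J$ with*
$$\|J^\top J-I\|\le\delta,\qquad\|h(x)-Jw(x)\|\le\delta\|x\|\quad\text{for all }x\in\mathbb R^d .$$

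### 5.2 Deep networks align isometric domains

When the domains are rescaled isometric copies, we can drop the two-layer form of both the data and the network. Let $z=\phi(Bx)+\xi$ for any continuous $\phi:\mathbb R^k\to\mathbb R^T$. Assume $BP_eB^\top=\pi_eI_k$, with $\pi_e>0$ and $\sum_e\pi_e=1$.

Consider networks $G_\omega(Wx)$, with $G_\omega$ continuous and cost $\|W\|_F^2+\|\omega\|^2$. We say that $W$ is a *linear embedding* if $\omega$ contains matrices $Q$ and $O$ such that the substitution
$$(W,O,Q)\mapsto(SW,\ SO,\ QS^{-1})$$
preserves the network function for every invertible $S$. The matrix $O$ may be absent. This covers any network whose first two layers are linear. It also covers residual networks without normalization, where $Q$ collects the matrices that read the residual stream and $O$ collects those that write to it.

**Theorem 4.** *In this setting, suppose the identity is the only orthogonal matrix $S$ with $\phi\circ S=\phi$. Then every minimum-norm fit by an architecture with a linear embedding has $W=UB$ for some $U$. In particular, every layer is a function of $Bx$ alone, and it is the same function in all domains.*

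The symmetry condition is needed by any method that aims to recover $Bx$. If $\phi\circ S=\phi$, replacing $BP_2$ by $SBP_2$ leaves the law of the training data unchanged.

## 6 Related work

**Auxiliary outputs and task diversity.** Xie et al. (2021) build on Du et al. (2021) and Tripuraneni et al. (2020), whose diversity conditions for linear heads require $T\ge k$. Collins et al. (2024) analyze multi-task feature learning in two-layer networks on a common input space. Within one domain, it is known that a single output can identify hidden ReLU units. Our question is how units are paired across domains, which a single output cannot determine in our two-layer model.

**Pre-training for domain adaptation.** Shen et al. (2022) and HaoChen et al. (2022) prove transfer for contrastive learning when augmentations connect the domains. Kumar et al. (2022) study OOD directions outside the ID span, starting from features that are already good. We derive such features without augmentations or overlap.

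**Weight decay and neuron sharing.** The closest mechanism is in Shenouda et al. (2024), who show that weight decay encourages *outputs* to share neurons; see also Lippl and Lindsey (2024). Parkinson et al. (2023) show that added linear layers favor approximately low-dimensional functions. These works do not ask whether neurons shared between domains have the same meaning.

**Emergent alignment.** Conneau et al. (2020) and Dufter and Schütze (2020) study alignment between languages empirically. Saxe et al. (2022) explain shared pathways in gated linear networks. Ziyin and Chuang (2025) prove alignment up to rotation and scale between separately trained deep linear networks, and ask whether linearity is necessary. Our results concern a single nonlinear network, in which the activations themselves agree across domains.

**Techniques.** The reduction of weight decay to a sum of norm products appears in Neyshabur et al. (2015). Balance conditions like the one used for Theorem 4 appear in Du et al. (2018). Dual certificates for teacher networks were used by Akiyama and Suzuki (2021) and Zhou and Ge (2024), and fourth Hermite coefficients by Ge et al. (2018). Random spherical codes and their cap exponent go back to Shannon (1959). The cross-domain certificate (Lemma 2) and the two steps of the converse (Lemmas 4 and 5) are, to our knowledge, new.

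## 7 Discussion

**The threshold is a price of width.** If the width is exactly $k$ and the codewords are distinct, every fitting network is aligned, whatever $\kappa$ is. Indeed, by the proof of Lemma 1, each neuron must then carry one feature in every domain, and its output vector identifies that feature. So two outputs contain enough information. Theorem 2 measures how many are needed when weight decay replaces a known bottleneck.

**Choosing auxiliary information.** The outputs need not determine the features, and the target need not lie in their span. In our model, what matters is that different features move the outputs in different directions.

**Limitations.** Theorems 1–3 assume orthogonal domains and a bias-free teacher. Theorem 2 concerns the minimum-norm linear probe, and does not rule out other downstream methods. We do not know the best rate for designed codewords, or whether gradient descent has the same threshold.

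## 8 Conclusion

Minimum-norm pre-training can align domains that have no input direction in common. In our two-layer model, logarithmically many auxiliary outputs are enough for this. For two domains and random outputs, the rate $\mathsf C(\kappa)$ separates successful transfer from failure.

## Appendix A: Proofs for Sections 3, 4 and 5

Rescaling a neuron to $(ta,o/t)$, with $t>0$, preserves its function. Every network can therefore be rewritten so that its cost equals its *path cost* $\sum_i\|a_i\|\|o_i\|$. A minimum-norm network has $\|a_i\|=\|o_i\|$ for every $i$. The *true network*, with neurons $(\sqrt{m_j}\,b_j,\sqrt{m_j}\,c_j)$, fits and has cost $\sum_jm_j$.

### A.1 Structure of minimum-norm networks

Call a neuron *regular* if for each $e$ we have $P_ea_i=s_{ie}u_{j_{ie}e}$, with $s_{ie}\ge0$. We call $j_{ie}$ its *label* in domain $e$, and use label $0$ when $s_{ie}=0$.

**Lemma 1.** *A minimum-norm network exists, with width at most $qkT+1$. Every minimum-norm network has only regular neurons. A network of regular neurons fits if and only if*
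$$\sum_{i:\,j_{ie}=j}s_{ie}\,o_i=m_jp_{je}c_j\qquad\text{for all }j,e. \tag{2}$$

*Proof.* Write $\sigma(t)=(|t|+t)/2$. Functions $|u^\top x|$ with pairwise nonparallel $u\in V_e$ are linearly independent, since each has a kink on its own hyperplane.

Take a fitting network and compare even parts on $V_e$. For each line $\ell\subseteq V_e$, the sum
$$\sum_{i:\,P_ea_i\in\ell}\|P_ea_i\|\,o_i$$
equals $m_jp_{je}c_j$ if $\ell$ is spanned by $u_{je}$, and is zero otherwise. For regular networks this is (2). Conversely, (2) clearly implies fitting.

In any fitting network, delete the components $P_ea_i$ that lie on no feature line, and flip those that are negative multiples of some $u_{je}$. The result is regular and satisfies (2). Its cost is no larger, and is strictly smaller if a nonzero component was deleted.

For regular networks, the left sides of (2) and the path cost together form a vector in $\mathbb R^{qkT+1}$. This vector is a nonnegative combination of the contributions of neurons with $\|a\|=\|o\|=1$. These contributions form a compact set, and the total weight is the path cost. Carathéodory's theorem and compactness give a minimizer with at most $qkT+1$ neurons.

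In any minimizer, all components lie on feature lines, by the strict decrease above. Split the sum on the line of $u_{je}$ into $O^+_{je}$ and $O^-_{je}$, according to the sign of the component. The even parts give $O^+_{je}+O^-_{je}=m_jp_{je}c_j$. The odd parts and the linear independence of the $u_{je}$ give $O^+_{je}-O^-_{je}=m_jp_{je}c_j$. Hence $O^-_{je}=0$. Deleting the negative components would then give a regular network satisfying (2), so by minimality there are none. ∎

### A.2 A certificate for alignment

For any network and any vectors $\lambda_i\in\mathbb R^T$, expanding the squares gives
$$2\,\mathrm{Cost}-2\sum_i\langle\lambda_i,o_i\rangle=\sum_i\big(\|o_i-\lambda_i\|^2+D_i\big),\qquad D_i:=\|a_i\|^2-\|\lambda_i\|^2. \tag{3}$$
The next lemma chooses $\lambda_i$ so that $D_i$ measures the misalignment of neuron $i$. Let $\mathbf 1_j$ be the $j$th basis vector of $\mathbb R^k$.

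**Lemma 2.** *Let $s\in[0,\infty)^q$ and $j_1,\dots,j_q\in\{0,\dots,k\}$. Label $0$ is allowed even when $s_e>0$. Suppose $\gamma\in(0,1]$ and $\langle c_{j_e},c_{j_{e'}}\rangle\le(1-\gamma)/\kappa$ whenever the two labels are distinct and nonzero. Define*
$$\lambda=\sum_{e:\,j_e\ne0}s_e\,p_{j_ee}\,c_{j_e},\qquad X_{ee'}=s_e\,p_{j_ee'}\,\mathbf 1_{j_e},$$
*with $X_{ee'}=0$ if $j_e=0$. Then*
$$\|s\|^2-\|\lambda\|^2\ \ge\ \sum_{e:\,j_e=0}s_e^2+\frac\gamma2\sum_{e,e'}\|X_{ee'}-X_{e'e}\|^2 .$$

*Proof.* Put $x_{ee'}=\|X_{ee'}\|$. Since $\sum_{e'}p_{je'}^2=1$,
$$\sum_{e:\,j_e\ne0}s_e^2=\tfrac12\sum_{e,e'}\big(x_{ee'}^2+x_{e'e}^2\big).$$
Expand $\|\lambda\|^2$ as a sum over $(e,e')$, and subtract term by term.

If $j_e=j_{e'}$, the term of $\|\lambda\|^2$ equals $x_{ee'}x_{e'e}$. The difference is $\frac12\|X_{ee'}-X_{e'e}\|^2$.

If the labels differ, the term is at most $(1-\gamma)x_{ee'}x_{e'e}$. This is trivial when one label is zero, and otherwise follows from $p_{j_ee}\,p_{j_{e'}e'}\le\kappa\,p_{j_ee'}\,p_{j_{e'}e}$. The difference is then at least $\frac\gamma2(x_{ee'}^2+x_{e'e}^2)$. Since $X_{ee'}\perp X_{e'e}$, this equals $\frac\gamma2\|X_{ee'}-X_{e'e}\|^2$. ∎

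**Proof of Theorem 1.** The hypothesis of Lemma 2 holds for some $\gamma>0$. Apply the lemma to each neuron of a minimum-norm network. By (2),
$$\sum_i\langle\lambda_i,o_i\rangle=\sum_{j,e}m_jp_{je}^2=\sum_jm_j. \tag{4}$$
The cost is at most that of the true network, so every term on the right of (3) vanishes. Thus $o_i=\lambda_i$, and $X_{ee'}=X_{e'e}$ for all $e,e'$.

Suppose a neuron has label $j\ne0$ in domain $e$. Then $X_{ee'}\ne0$ for all $e'$. So all its labels equal $j$, and $s_{e'}/p_{je'}=s_e/p_{je}$. Hence $a_i=t_ib_j$ and $o_i=t_ic_j$ for some $t_i>0$.

By (2), the values $t_i^2$ belonging to feature $j$ sum to $m_j$. Let row $i$ of $J$ be $t_i\mathbf 1_j^\top$, with a zero row for a zero neuron. Then $h=Jw$ and $J^\top J=\operatorname{diag}(m_j)$. Linear functions of $h$ are therefore exactly the linear functions of $w$. The claim about the probe follows from the uniqueness of least squares on $w$. ∎

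### A.3 The probe on two domains

In Sections A.3–A.5 we have $q=2$ and $m_j=1$. Write
$$b_j=\alpha_ju_j+\beta_jv_j,\qquad a_i=s_iu_{j(i)}+t_iv_{l(i)},\qquad r_i=\|a_i\|=\|o_i\|,$$
with $u_j\in V_1$ and $v_j\in V_2$. In Theorem 2, all $\alpha_j$ and $\beta_j$ are at least a constant $p_0=p_0(\nu)>0$. Define
$$S_j=\sum_{i:\,j(i)=j}s_i^2,\qquad \Pi_{lj}=\frac{\alpha_j}{\beta_lS_j}\sum_{i:\,j(i)=j,\ l(i)=l}s_it_i .$$
By (2), $S_j>0$.

**Lemma 3.** *On $V_2$ we have $\hat y_\theta=w^\top\Pi\theta$. Moreover,*
$$\frac1{4k}\sum_{l\ne j}\Pi_{lj}\ \le\ \mathrm{Err}\ \le\ \frac1k\sum_{l,j}|(\Pi-I)_{lj}| .$$

*Proof.* A probe $g$ is exact on $V_1$ if and only if $\sum_{j(i)=j}g_is_i=\theta_j\alpha_j$ for every $j$. The minimum-norm solution has $g_i=\theta_j\alpha_js_i/S_j$ when $j(i)=j$, and $g_i=0$ when $s_i=0$. On $V_2$, neuron $i$ has activation $t_iw_{l(i)}/\beta_{l(i)}$, or zero if $t_i=0$. This gives the formula and the upper bound.

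Since the $v_l$ are linearly independent, every $w\in[0,1]^k$ occurs on $V_2$. Let $\theta$ be the indicator of a uniformly random subset, and let $w$ be the indicator of its complement. Then $\theta^\top w=0$, while $\mathbb E\,w^\top\Pi\theta=\frac14\sum_{l\ne j}\Pi_{lj}$. ∎

For independent uniform unit vectors $c,c'$, let $\mathrm{cap}(\mu)=\Pr(\langle c,c'\rangle\ge\mu)$. The inner product has density proportional to $(1-t^2)^{(T-3)/2}$. So for fixed $\mu\in(0,1)$,
$$\tfrac1T\log\mathrm{cap}(\mu)\to\tfrac12\log(1-\mu^2). \tag{5}$$

### A.4 Transfer succeeds below capacity

**Proof of Theorem 2(a).** By (5), we can fix $\gamma\in(0,1)$ so that $\mu=(1-\gamma)/\kappa$ satisfies $k\,\mathrm{cap}(\mu)\to0$. Let $\mathcal B$ be the set of $j$ with $\langle c_j,c_l\rangle>\mu$ for some $l\ne j$. Then $\mathbb E|\mathcal B|/k\to0$.

Apply Lemma 2 to each neuron after replacing all labels in $\mathcal B$ by $0$. This is valid because the realized distortion is at most $\kappa$. The sum in (4) becomes $k-|\mathcal B|$, and $\mathrm{Cost}=\sum_ir_i^2\le k$. So (3) gives
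$$\sum_iD_i\le2|\mathcal B| .$$

For a neuron with $j(i)=j\ne0$, put
$$\psi_i=\begin{cases}|\alpha_jt_i-\beta_js_i|&\text{if }l(i)=j,\\ r_i&\text{otherwise.}\end{cases}$$
If $l(i)=j\notin\mathcal B$, Lemma 2 gives $D_i\ge\gamma\psi_i^2$. In every other case $X_{12}\perp X_{21}$, and it gives $D_i\ge\gamma p_0^2r_i^2$. Since $\psi_i\le r_i$, we always have $\psi_i^2\le D_i/(\gamma p_0^2)$.

Now fix $j$, and let sums over $i$ run over neurons with $j(i)=j$. By the definition of $\Pi$,
$$S_j\beta_j(\Pi_{jj}-1)=\sum_{l(i)=j}s_i(\alpha_jt_i-\beta_js_i)-\beta_j\sum_{l(i)\ne j}s_i^2,\qquad S_j\sum_{l\ne j}\beta_l\Pi_{lj}=\alpha_j\sum_{l(i)\ne j}s_it_i .$$
Using $\beta_js_i+\alpha_jt_i\le r_i$ and Cauchy–Schwarz,
$$p_0\sum_l|(\Pi-I)_{lj}|\le\frac1{S_j}\sum_is_i\psi_i\le S_j^{-1/2}\Big(\sum_i\psi_i^2\Big)^{1/2}.$$
By (2), we also have $p_0\le\alpha_j\le\sum_is_ir_i\le S_j^{1/2}(\sum_ir_i^2)^{1/2}$. Therefore
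$$\sum_l|(\Pi-I)_{lj}|\le p_0^{-2}\Big(\sum_ir_i^2\Big)^{1/2}\Big(\sum_i\psi_i^2\Big)^{1/2}.$$
Sum over $j$, apply Cauchy–Schwarz again, and use Lemma 3. Every minimum-norm network satisfies
$$\mathrm{Err}\le p_0^{-3}\sqrt{\frac{2|\mathcal B|}{\gamma k}},$$
which tends to zero in probability. ∎

### A.5 Transfer fails above capacity

Let $\mathrm{OPT}$ be the minimum cost. We first show that any saving over the true network produces probe error.

**Lemma 4.** *Every minimum-norm network satisfies $\mathrm{Err}\ge(k-\mathrm{OPT})/(4k)$.*

*Proof.* Fix $j$. Multiply $s_i$ by $1-\varepsilon$ whenever $j(i)=j$, and add the neuron $(u_j,\varepsilon\alpha_jc_j)$. This preserves (2). The right derivative of the path cost at $\varepsilon=0$ is $\alpha_j-S_j$, so minimality gives $S_j\le\alpha_j$.

Call a neuron *crossed* if its two labels are distinct and nonzero. Since $S_j\le\alpha_j$ and $\beta_l\le1$,
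$$\sum_{l\ne j}\Pi_{lj}\ge\sum_{i\text{ crossed}}s_it_i .$$

Split each crossed neuron into $(s_iu_{j(i)},o_i)$ and $(t_iv_{l(i)},o_i)$. This preserves (2), and raises the path cost by
$$r_i(s_i+t_i-r_i)=\frac{2r_is_it_i}{s_i+t_i+r_i}\le s_it_i .$$
The new network has no crossed neurons, so Lemma 2 applies with no condition on the codewords. After rescaling, (3) and (4) show that its path cost is at least $k$. Thus $\sum_{\text{crossed}}s_it_i\ge k-\mathrm{OPT}$, and Lemma 3 finishes the proof. ∎

It remains to construct a network that is cheaper by a constant factor.

**Lemma 5.** *If $R>\mathsf C(\kappa)$, there is $\delta'>0$ such that $\mathrm{OPT}\le(1-\delta')k$ with probability tending to one.*

*Proof.* **Two groups of features.** Fix $\mu\in(1/\kappa,1)$ with $-\frac12\log(1-\mu^2)<R$. Choose $\rho'<\rho''$ strictly between the endpoints of the support of $\nu$, with $\rho'/\rho''<\mu$.

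For some constant $c_0>0$, with probability tending to one there are disjoint sets $I_1,I_2$ of size $k'=\lceil c_0k\rceil$ with $\rho_j\le\rho'$ on $I_1$ and $\rho_l\ge\rho''$ on $I_2$. Condition on the ratios and fix these sets. Put
$$\alpha=\frac1{\sqrt{1+\rho'^2}},\qquad\beta=\frac{\rho''}{\sqrt{1+\rho''^2}} .$$
Then $\alpha_j\ge\alpha$ on $I_1$ and $\beta_l\ge\beta$ on $I_2$.

Join $j\in I_1$ to $l\in I_2$ by an edge if $\langle c_j,c_l\rangle\ge\mu$. By (5), the expected degree $\Delta=k'\,\mathrm{cap}(\mu)$ tends to infinity. Let $\bar\mu\in[\mu,1]$ be the mean of $\langle c_j,c_l\rangle$ given that there is an edge, and let
$$H=\begin{pmatrix}\alpha^2&\alpha\beta\bar\mu\\ \alpha\beta\bar\mu&\beta^2\end{pmatrix},\qquad\det(I-H)=\alpha^2\beta^2\big((\rho'/\rho'')^2-\bar\mu^2\big)<0 .$$
The top eigenvalue $\Lambda$ of $H$ therefore exceeds 1. It increases with $\bar\mu$, so $\Lambda\ge\Lambda_0>1$, where $\Lambda_0$ is its value at $\bar\mu=\mu$. Let $(s,t)$ be a nonnegative unit eigenvector for $\Lambda$. Define
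$$\omega_1=s(s\alpha+t\beta\bar\mu),\qquad\omega_2=t(t\beta+s\alpha\bar\mu).$$
Both lie in $[0,\sqrt2]$, and $\alpha\omega_1+\beta\omega_2=\Lambda$. Fix $\varepsilon=\min\{p_0/2,\ (\Lambda_0-\sqrt{\Lambda_0})/4\}$.

**The network.** Start from the true network and make three changes.

1. For each edge $(j,l)$, add a neuron with input weight $su_j+tv_l$ and output weight $o_{jl}=(\varepsilon/\Delta)(s\alpha c_j+t\beta c_l)$. Put $o_{jl}=0$ on non-edges.
2. For $j\in I_1$, replace $b_j$ by $b_j-\varepsilon\omega_1u_j$. For $l\in I_2$, replace $b_l$ by $b_l-\varepsilon\omega_2v_l$.
3. For $j\in I_1$, add the neuron $(u_j,\ \varepsilon\omega_1c_j-s\sum_lo_{jl})$. For $l\in I_2$, add $(v_l,\ \varepsilon\omega_2c_l-t\sum_jo_{jl})$.

All neurons are regular, and (2) holds exactly.

**Its cost.** Given $c_j$, the vectors $o_{jl}$ for $l\in I_2$ are independent. Each is nonzero with probability $\mathrm{cap}(\mu)$ and has norm at most $\sqrt2\varepsilon/\Delta$. By rotational symmetry, the mean of $c_l$ given $c_j$ and an edge is $\bar\mu c_j$. Hence
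$$\mathbb E\Big[s\sum_lo_{jl}\ \Big|\ c_j\Big]=\varepsilon\omega_1c_j,\qquad\mathbb E\Big\|s\sum_lo_{jl}-\varepsilon\omega_1c_j\Big\|^2\le\frac{2\varepsilon^2}\Delta .$$
The same holds on $I_2$. So step 3 has expected path cost $O(k/\sqrt\Delta)=o(k)$.

Given an edge, $\|s\alpha c_j+t\beta c_l\|^2$ has mean $\Lambda$. Thus $\sum_l\|o_{jl}\|$ has mean at most $\varepsilon\sqrt\Lambda$. Its conditional law does not depend on $c_j$, so its variance is at most $2\varepsilon^2/\Delta$. Summing absolute deviations over $j$ and applying Markov's inequality, step 1 costs at most $k'\varepsilon\sqrt\Lambda+o_P(k)$.

In step 2,
$$\|b_j-\varepsilon\omega_1u_j\|=\sqrt{1-2\varepsilon\alpha_j\omega_1+\varepsilon^2\omega_1^2}\le1-\varepsilon\alpha\omega_1+\varepsilon^2,$$
and likewise on $I_2$. So step 2 saves at least $k'(\varepsilon\Lambda-2\varepsilon^2)$. Altogether,
$$\mathrm{OPT}\le k-k'\varepsilon\big(\Lambda-\sqrt\Lambda-2\varepsilon\big)+o_P(k)\le k-\tfrac12c_0\varepsilon\big(\Lambda_0-\sqrt{\Lambda_0}\big)k+o_P(k).\qquad∎$$

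**Proof of Theorem 2(b).** Combine Lemmas 4 and 5, with $\delta=\delta'/4$. ∎

**Proof of Proposition 1.** Choose $\alpha>\beta>0$ with $\alpha^2+\beta^2=1$ and $\alpha^2/\beta^2=\kappa$. Put $\varepsilon=2/(\alpha+\beta)-\sqrt2>0$ and $K_\kappa=1+2/\varepsilon$. If $k>K_\kappa^T$, a volume comparison gives $j\ne l$ with $\|c_j-c_l\|<\varepsilon$.

Take $b_j=\alpha u_j+\beta v_j$ and $b_l=\beta u_l+\alpha v_l$, and give all other features ratio 1. The distortion is $\kappa$. Replace the true neurons $j$ and $l$ by
$$(u_j+v_l,\ \alpha c_j),\quad(v_l,\ \alpha(c_l-c_j)),\quad(u_l+v_j,\ \beta c_l),\quad(v_j,\ \beta(c_j-c_l)).$$
This preserves (2), and the four neurons have path cost $(\alpha+\beta)(\sqrt2+\|c_j-c_l\|)<2$. So $\mathrm{OPT}<k$, and Lemma 4 gives $\mathrm{Err}>0$ for every minimizer. The conclusion of Theorem 1 would give $\mathrm{Err}=0$. ∎

### A.6 Finite samples

**Proof of Theorem 3.** Take $\eta\le1$, and let $f^\star$ be the true network. Throughout, $K$ denotes a quantity bounded by a polynomial in $(d,T,\tau,1/\gamma,1/p_0)$, and may change from line to line. Note that $k,q\le d$.

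**Step 1: the network nearly fits and has nearly minimal cost.** With suprema over unit vectors, define
$$\Delta=\sum_e\Big(\sup_{a,a'}\big|(\widehat{\mathbb E}_e-\mathbb E_e)\,\sigma(a^\top x)\sigma(a'^\top x)\big|+2\sup_{a,c}\big|\widehat{\mathbb E}_e\langle c,\xi\rangle\sigma(a^\top x)\big|\Big).$$
These classes are Lipschitz in their parameters, with square-integrable constants $2\|x\|^2$ and $2\|\xi\|\|x\|$. For a class with $n$ bounded parameters whose envelope and Lipschitz constant are at most $F$, the expected uniform deviation is at most $\mathrm{poly}(n)\|F\|_{L^2}/\sqrt M$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). So $\mathbb E\Delta\le K/\sqrt M$. If $M\ge K/(\delta^2\eta^4)$, then $\Delta\le\eta^2/(36k^2)$ with probability at least $1-\delta$. We work on this event.

The network $f-f^\star$ has path cost at most $S=\mathrm{Cost}+k$. Compare the objective (1) at $f$ and at $f^\star$. Dropping the empirical mean of $\|f-f^\star\|^2$ gives $\eta\,\mathrm{Cost}\le\eta k+\eta^2+S\Delta$, so $S\le6k$. Keeping that term, and writing $\varepsilon^2=\sum_e\mathbb E_e\|f-f^\star\|^2$, gives
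$$\varepsilon^2+\eta\,\mathrm{Cost}\le\eta k+\eta^2+S^2\Delta\le\eta k+2\eta^2 .$$
Hence $\mathrm{Cost}\le k+2\eta$ and $\varepsilon^2\le3k\eta$.

**Step 2: random labels.** Let $s_{ie}=\|P_ea_i\|$. Let $\chi_{ije}$ be the cosine between $P_ea_i$ and $u_{je}$, taken to be zero if $s_{ie}=0$. Orthonormality gives $\sum_j\chi_{ije}^2\le1$. Give neuron $i$ the label $j$ in domain $e$ with probability $\chi_{ije}^4$, and label $0$ with the remaining probability. Let $\lambda_i$ be the resulting vector of Lemma 2.

With $\mathrm{He}_4(t)=t^4-6t^2+3$, we have
$$\mathbb E_e\big[\sigma(a_i^\top x)\,\mathrm{He}_4(u_{je}^\top x)\big]=-\frac{s_{ie}\chi_{ije}^4}{\sqrt{2\pi}} .$$
Put $F_e(x)=-\sqrt{2\pi}\sum_jp_{je}\,\mathrm{He}_4(u_{je}^\top x)\,c_j$. Then
$$\sum_e\mathbb E_e\langle f,F_e\rangle=\mathbb E\sum_i\langle\lambda_i,o_i\rangle,\qquad\sum_e\mathbb E_e\langle f^\star,F_e\rangle=k,\qquad\sum_e\mathbb E_e\|F_e\|^2=48\pi k .$$
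By Cauchy–Schwarz, $\mathbb E\sum_i\langle\lambda_i,o_i\rangle\ge k-13\sqrt k\,\varepsilon$. Taking expectations in (3),
$$\mathbb E\sum_i\big(\|o_i-\lambda_i\|^2+D_i\big)\le K\eta^{1/2}.$$

Define $\tilde a_i$ by replacing $P_ea_i$ with $s_{ie}\operatorname{sign}(\chi_{ije})u_{je}$ when the label is $j\ne0$, and with zero otherwise. For one component, write $p^0=1-\sum_j\chi_j^4$ for the probability of label $0$. The mean squared change is
$$s^2\Big(p^0+2\sum_j\chi_j^4(1-|\chi_j|)\Big)\le s^2\Big(p^0+2\sum_j\chi_j^2(1-\chi_j^2)\Big)\le3s^2p^0 .$$
Lemma 2 then gives $\mathbb E\|\tilde a_i-a_i\|^2\le3\,\mathbb ED_i$. So we can fix labels for which
$$\sum_i\big(\|o_i-\lambda_i\|^2+D_i+\|\tilde a_i-a_i\|^2\big)\le K\eta^{1/2}. \tag{6}$$

**Step 3: each neuron is close to one feature, up to signs.** Suppose neuron $i$ has a nonzero label $j=j(i)$ in some domain $e$. Put $t_i=s_{ie}/p_{je}$ and $Y_{e'}=s_{ie'}\mathbf 1_{j_{ie'}}$, where $\mathbf 1_0=0$. Considering equal and unequal labels separately, and then using Lemma 2,
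$$\sum_{e'}\|Y_{e'}-t_ip_{je'}\mathbf 1_j\|^2\le p_0^{-2}\sum_{e'}\|X_{e'e}-X_{ee'}\|^2\le\frac{D_i}{\gamma p_0^2}. \tag{7}$$
Let $\varsigma_{ie'}$ be the sign of $\chi_{ije'}$ if $j_{ie'}=j$, and $+1$ otherwise. Set
$$a_i^\circ=t_i\sum_{e'}\varsigma_{ie'}p_{je'}u_{je'},\qquad o_i^\circ=t_ic_j .$$
Then $\|\tilde a_i-a_i^\circ\|^2$ equals the left side of (7), and $\|\lambda_i-o_i^\circ\|^2$ is at most $2q$ times it. If all labels of neuron $i$ are zero, take $t_i=0$ and any $j(i)$. By (6),
$$\sum_i\big(\|a_i-a_i^\circ\|^2+\|o_i-o_i^\circ\|^2\big)\le K\eta^{1/2}. \tag{8}$$
In particular, $\sum_it_i^2\le k+K\eta^{1/4}$.

**Step 4: negative signs carry little weight.** We have $\mathbb E_e[f(x)x^\top]=\frac12\sum_io_i(P_ea_i)^\top$. Bessel's inequality gives
$$\Big\|\sum_io_ia_i^\top-\sum_jc_jb_j^\top\Big\|_F\le2\varepsilon .$$
By (8), the same holds for $(a_i^\circ,o_i^\circ)$ with the bound $K\eta^{1/4}$. Applying that matrix difference to $u_{je}$ yields
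$$\Big|\sum_{i:\,j(i)=j}\varsigma_{ie}t_i^2-1\Big|\le K\eta^{1/4}.$$
Sum over $j$ and compare with the bound on $\sum_it_i^2$. For every $e$, we get $\sum_{i:\,\varsigma_{ie}=-1}t_i^2\le K\eta^{1/4}$. Consequently
$$\sum_i\|a_i-t_ib_{j(i)}\|^2\le K\eta^{1/4},\qquad\Big|\sum_{i:\,j(i)=j}t_i^2-1\Big|\le K\eta^{1/4}.$$
Let row $i$ of $J$ be $t_i\mathbf 1_{j(i)}^\top$, and choose $\eta$ so that $K\eta^{1/4}\le\delta^2$. Both claims follow, since $\sigma$ is 1-Lipschitz. ∎

### A.7 Deep networks on isometric domains

**Proof of Theorem 4.** Put $R_e=P_eB^\top/\pi_e$. Then $BR_e=I$, and the columns of the matrices $\sqrt{\pi_e}R_e$ together form an orthonormal set.

Let $(W,\omega)$ be a minimum-norm fit, and put $U_e=WR_e$. The range of $R_e$ lies in $V_e$, so
$$G_\omega(U_ev)=\phi(v)\qquad\text{for all }v\in\mathbb R^k .$$
Hence $(U_eB,\omega)$ also fits in every domain. Since $BB^\top=I$, minimality gives $\|U_e\|_F\ge\|W\|_F$. Bessel's inequality gives $\sum_e\pi_e\|U_e\|_F^2\le\|W\|_F^2$. So all these inequalities are equalities. Each $(U_eB,\omega)$ is therefore a minimizer, and
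$$W=\sum_e\pi_eU_eR_e^\top=\sum_eU_eBP_e .$$

At the minimizer $(U_eB,\omega)$, apply the substitution of Section 5.2 with $S=\exp(\varepsilon H)$, where $H$ is symmetric. The derivative of the cost at $\varepsilon=0$ vanishes for every $H$, which gives
$$U_eU_e^\top=Q^\top Q-OO^\top .$$
The right side does not depend on $e$. Hence $U_e=U_1S_e$ for some orthogonal $S_e$, and
$$\phi(v)=G_\omega(U_1S_ev)=\phi(S_ev).$$
By hypothesis $S_e=I$. Thus $W=U_1B\sum_eP_e=U_1B$. ∎
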